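# Distributional Action Gaps in Continuous Time via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

In continuous-time reinforcement learning (RL), an action that is held only briefly has little effect on the return. Wiltzer, Bellemare, Meger, Shafto, and Jhaveri quantified this for return distributions: holding an action for time $h$ moves the law of the return by $O(h^{1/2})$ in every Wasserstein distance $W_p$, and the exponent is sharp. Their upper bound rests on a chain of three moment estimates. We prove it, under the same hypotheses and for all $p\in[1,\infty)$, with one application of Itô's formula. The idea is to include the deviation between two trajectories, divided by $h^{1/2}$, in the state. The enlarged process has linear growth at a rate whose time integral is bounded independently of $h$. We also recover the matching lower bound and the resulting rates for the superiority distribution.

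## 1 Introduction

A value-based agent chooses among actions by comparing their returns. When its decisions are $h$ units of time apart, the expected returns of different actions differ by only $O(h)$ [1, 7, 12]. Wiltzer et al. [14] asked what happens when the agent compares entire return distributions. Their main theorem [14, Theorem 3.7] bounds the $W_p$ distance between these distributions by a multiple of $h^{1/2}$, and a companion result [14, Theorem 3.6] shows that this rate is attained. The exponent $1/2$ determines the rescaling used in their algorithms.

The difficulty is to compare the trajectory of a policy with one that first holds a fixed action. In [14], this takes three lemmas. The first bounds the displacement under the action, the second bounds the deviation while the action is held, and the third propagates that deviation afterward. Each estimates moments of a stochastic integral and then applies Gronwall's inequality. Arguments from stochastic control also proceed in stages: they bound the moments of the state, then feed these into a separate inequality for equations with a forcing term (see Section 5).

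We show that these stages can be replaced by one. We make two contributions.

**A One-Step Proof of the Collapse Rate.** First, we exhibit a process whose norm controls both trajectories and their rescaled deviation, and whose growth bound has no forcing term. After deterministic discounting, the $p$th power of this norm is a supermartingale, and the theorem follows with an explicit constant. We need no preliminary moment bound, no Burkholder–Davis–Gundy inequality, and no case distinction on $p$.

**The Companion Results.** Second, we give short proofs of the other collapse results of [14]. We supply an example in which the lower bound holds for every action, and we note that collapse for bounded rewards needs a regularity hypothesis. The proof of the main theorem uses none of this.

## 2 Setting

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\xi\|_p:=\mathbf E[|\xi|^p]^{1/p}$. All functions are measurable, and $p\in[1,\infty)$. The CDF and quantile function of a law $\mu$ on $\mathbb R$ are $F_\mu$ and $F^{-1}_\mu$. The letter $N$ denotes a standard normal random variable.

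### 2.1 MDPs

We use the model of [14]. It has a horizon $T\in(0,\infty]$, a state space $\mathsf X\subset\mathbb R^n$, an action space $\mathsf A$, a drift $b$, a diffusion $\sigma$, a reward $r$, a terminal reward $f$, and a discount $\gamma\in(0,1]$. When $T=\infty$, we take $\gamma<1$ and $f\equiv0$. A policy $\pi$ acts through the averaged coefficients

$$
b^\pi(s,y):=\int b(s,y,a)\,\pi(\mathrm da\mid s,y),\qquad
\sigma^\pi(s,y):=\Big(\int\sigma\sigma^\top(s,y,a)\,\pi(\mathrm da\mid s,y)\Big)^{1/2}.
$$

Our standing assumption is [14, Assumptions 2.2 and 2.3], written with a single constant.

**Assumption 2.1.** There is a $K\ge1$ such that, for all $s$ and $a$, the maps $b(s,\cdot,a)$, $\sigma(s,\cdot,a)$, $b^\pi(s,\cdot)$, and $\sigma^\pi(s,\cdot)$ are $K$-Lipschitz, and

$$
|b(s,y,a)|,\ |\sigma(s,y,a)|\le K(1+|y|^2)^{1/2}\qquad\forall y\in\mathsf X. \tag{2.1}
$$

The averaged coefficients also satisfy (2.1), because $|b^\pi|\le\int|b|\,\mathrm d\pi$ and, by taking traces, $|\sigma^\pi|^2=\int|\sigma|^2\,\mathrm d\pi$.

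Fix a time $t$, a state $x$, an action $a$, and $h>0$ with $t+h\le T$. Let $(\tilde b,\tilde\sigma)$ equal $(b(\cdot,\cdot,a),\sigma(\cdot,\cdot,a))$ at times in $[t,t+h)$ and $(b^\pi,\sigma^\pi)$ at later times. We compare the strong solutions of

$$
\begin{aligned}
\mathrm dX_s&=b^\pi(s,X_s)\,\mathrm ds+\sigma^\pi(s,X_s)\,\mathrm dB_s, & X_t&=x,\\
\mathrm dY_s&=\tilde b(s,Y_s)\,\mathrm ds+\tilde\sigma(s,Y_s)\,\mathrm dB_s, & Y_t&=x.
\end{aligned}\tag{2.2}
$$

Thus $X$ follows $\pi$, while $Y$ holds $a$ for time $h$ and then follows $\pi$. As in [14], the same Brownian motion $B$ drives both. (Using $(\sigma\sigma^\top)^{1/2}$ in place of $\sigma$ on $[t,t+h)$ changes neither the law of $Y$ nor any estimate below.)

### 2.2 Returns and their Distributions

The two trajectories earn the returns

$$
G:=\int_t^T\gamma^{s-t}r(s,X_s)\,\mathrm ds+\gamma^{T-t}f(X_T),\qquad
Z:=\int_t^T\gamma^{s-t}r(s,Y_s)\,\mathrm ds+\gamma^{T-t}f(Y_T),
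$$

where, as in [14], the integrals are taken to exist. The law of $G$ is $\eta^\pi(t,x)$, and the law of $Z$ is $\zeta^\pi_h(t,x,a)$.

## 3 The Distributional Action Gap

In this section, we state the rate of collapse, explain where its exponent comes from, and show that it is sharp. All proofs are in Appendix A.

Recall that $W_p(\mu,\nu)$ is the infimum of $\|\xi-\xi'\|_p$ over pairs of random variables with laws $\mu$ and $\nu$.

**Definition 3.1** ([14]). For a discrete action space, the $W_p$ *action gap* of a family of laws $\mu(t,x,a)$ is

$$
\mathsf{gap}_p(\mu,t,x):=\min_{a_1\ne a_2}W_p\big(\mu(t,x,a_1),\mu(t,x,a_2)\big).
$$

The main result is [14, Theorem 3.7], here with an explicit constant.

**Theorem 3.2.** *Let $T<\infty$, let $r(s,\cdot)$ be $L_r$-Lipschitz for every $s$, and let $f$ be $L_f$-Lipschitz. Then, for all $(t,x,a)$, all $h\in(0,T-t]$, and all $p\in[1,\infty)$,*

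$$
W_p\big(\zeta^\pi_h(t,x,a),\eta^\pi(t,x)\big)\le Ch^{1/2}
\qquad\text{and}\qquad
\mathsf{gap}_p(\zeta^\pi_h,t,x)\le 2Ch^{1/2},
$$

*where $C:=\big(L_r(T-t)+L_f\big)(1+2|x|^2)^{1/2}e^{4pK^2(T-t+1)}$.*

The proof studies the single process

$$
U:=\Big(1,\ X,\ Y,\ \frac{Y-X}{h^{1/2}}\Big).
$$

Its first three blocks turn the linear growth condition into a bound by $K|U|$, and its last block does the same for the Lipschitz condition. The constant block also keeps $U$ away from the origin, so Itô's formula applies to $|U|^p$ for every $p$. Rescaling enlarges the coefficients by a factor of order $h^{-1/2}$, but only for time $h$. Itô's formula squares this factor, so its total cost is $h\cdot h^{-1}=1$. This is the source of the exponent $1/2$.

That exponent cannot be improved. To see this, we take the example of [14] and move its reward to the terminal time, which removes all computation.

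**Example 3.3.** Let $\mathsf X=\mathbb R$, $\mathsf A=\{0,1\}$, $T<\infty$, and $\gamma=1$. Set $b\equiv0$, $\sigma(s,y,a)=a$, $r\equiv0$, and $f(y)=y$, and let $\pi$ always choose $0$. Then $\eta^\pi(t,x)=\zeta_h^\pi(t,x,0)=\delta_x$, while $\zeta^\pi_h(t,x,1)$ is the law of $x+h^{1/2}N$. Hence, for all $(t,x)$,

$$
W_p\big(\zeta^\pi_h(t,x,1),\eta^\pi(t,x)\big)=\mathsf{gap}_p(\zeta^\pi_h,t,x)=\|N\|_p\,h^{1/2}.
$$

Here, as in the example of [14], the action $0$ leaves the return distribution unchanged. The lower bound in [14, Theorem 3.6], however, is stated for every action. We obtain that form from a second example, whose terminal reward is not Lipschitz (which that statement permits).

**Proposition 3.4.** *There are an MDP and a policy satisfying Assumption 2.1 with the following property. For each $t<T$ and each $x$, there is a $c>0$ such that, for all $a$, all $p$, and all sufficiently small $h$,*

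$$
W_p\big(\zeta^\pi_h(t,x,a),\eta^\pi(t,x)\big)\ge ch^{1/2}
\qquad\text{and}\qquad
\mathsf{gap}_p(\zeta^\pi_h,t,x)\ge ch^{1/2}.
$$

The estimate behind Theorem 3.2 also gives collapse, without a rate, for bounded continuous rewards on any horizon.

**Corollary 3.5.** *Let $T\le\infty$, and let $r$ and $f$ be bounded and continuous in state. Then, for all $(t,x,a)$, both $W_p(\zeta^\pi_h(t,x,a),\eta^\pi(t,x))$ and $\mathsf{gap}_p(\zeta^\pi_h,t,x)$ tend to $0$ as $h\downarrow0$.*

**Remark 3.6.** This is [14, Theorem 3.5], with the continuity that its proof uses made explicit. Boundedness alone is not enough. In Example 3.3, replace $f$ by $\mathbf 1_{\{y\ne0\}}$. Then $\eta^\pi(t,0)=\delta_0$ and $\zeta^\pi_h(t,0,1)=\delta_1$ for every $h$.

## 4 Distributional Superiority

In this section, we transfer the rates above to the distributional analogue of the advantage introduced in [14]. Let $\tau$ be uniform on $(0,1)$. The *$q$-rescaled superiority distribution* $\psi^\pi_{h;q}(t,x,a)$ is the law of

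$$
h^{-q}\Big(F^{-1}_{\zeta^\pi_h(t,x,a)}(\tau)-F^{-1}_{\eta^\pi(t,x)}(\tau)\Big). \tag{4.1}
$$

**Corollary 4.1** ([14, Theorems 4.5 and 4.6]). *Under the hypotheses of Theorem 3.2, $\mathsf{gap}_p(\psi^\pi_{h;q},t,x)\le2Ch^{1/2-q}$. In Example 3.3, this gap equals $\|N\|_p\,h^{1/2-q}$.*

So $q=1/2$ is the largest exponent that keeps these gaps bounded in every MDP covered by Theorem 3.2.

## 5 Related Work

The collapse of action values was identified by Baird [1] and analyzed by Tallec et al. [12] and by Jia and Zhou [7]. The distributional statements are due to Wiltzer et al. [14]. We keep their coupling and their passage from states to returns. What we replace is their Lemmas B.1–B.3.

The state estimate $\|Y_s-X_s\|_p=O(h^{1/2})$ is older. In stochastic control, it is the first spike variation estimate in Peng's maximum principle [11] (see also [15, Chapter 3]). A representative proof is given by Orrieri [10, Proposition 2.1, Lemma 4.1, and Proposition 4.4(i)]. It bounds the moments of the state, proves a moment inequality for linear SDEs with forcing, and writes the deviation as the solution of such an SDE. Alternatively, one can apply the stochastic Gronwall inequality of Hudde et al. [4, Theorem 1.1], which builds on [6], first to the state and then to the deviation. That inequality is far more general than ours. Its proof handles the forcing term through a regularization, Hölder's inequality, and a nonlinear Gronwall inequality. Working with $U$ removes both the forcing term and the first of the two estimates.

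Bounding moments with a Lyapunov function and an exponential integrating factor is classical [8] (see also [5, Lemma 2.5] and [6, Lemma 2.1]), and we claim no novelty for that step. Rescaled differences of solutions are standard in the study of stochastic flows [5, 9]. The function $|U|^2=1+|X|^2+|Y|^2+|Y-X|^2/h$ also resembles the penalty used when doubling variables for viscosity solutions [2]. Our contribution is the observation that this choice reduces the whole perturbation estimate to the classical Lyapunov step. We do not know of an earlier proof along these lines.

## 6 Conclusion

The $h^{1/2}$ collapse of action-conditioned return distributions is a moment bound for one process with linear growth. The exponent arises because $h^{-1/2}\mathbf 1_{[t,t+h)}$ has unit $L^2$ norm. The argument also shows what each hypothesis does: beyond ensuring that the trajectories exist, Lipschitz continuity of the dynamics is needed only under the policy, and the held action needs only linear growth.

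## Appendix A: Proofs

### A.1 The Rate of Collapse

Here we prove the main theorem. From stochastic calculus, we use only Itô's formula and the fact that a nonnegative local martingale is a supermartingale, which follows from Fatou's lemma (see [3]).

**Proof of Theorem 3.2.** Let $U_s:=(1,X_s,Y_s,h^{-1/2}(Y_s-X_s))\in\mathbb R^{3n+1}$. By (2.2), we can write $\mathrm dU_s=\beta_s\,\mathrm ds+\Sigma_s\,\mathrm dB_s$.

The first block of $\beta_s$ is zero. By (2.1), the second and third each have norm at most $K|U_s|$. The last satisfies

$$
h^{-1/2}\big|\tilde b(s,Y_s)-b^\pi(s,X_s)\big|\le
\begin{cases}
2Kh^{-1/2}|U_s| & \text{if } s<t+h,\ \text{by (2.1)},\\[2pt]
Kh^{-1/2}|Y_s-X_s|\le K|U_s| & \text{if } s\ge t+h,\ \text{as } \tilde b=b^\pi \text{ is Lipschitz}.
\end{cases}
$$

The blocks of $\Sigma_s$ obey the same bounds for the same reasons. Summing squares gives

$$
|\beta_s|^2,\ |\Sigma_s|^2\le\lambda_s|U_s|^2,
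\qquad\text{where}\quad
\lambda_s:=4K^2\big(1+h^{-1}\mathbf 1_{[t,t+h)}(s)\big).
$$

Note that $\Lambda_s:=\int_t^s\lambda_v\,\mathrm dv\le4K^2(s-t+1)$, whatever the value of $h$.

Away from the origin, $u\mapsto|u|^p$ is smooth. Its gradient has norm $p|u|^{p-1}$, and the eigenvalues of its Hessian, $p|u|^{p-2}$ and $p(p-1)|u|^{p-2}$, are at most $p^2|u|^{p-2}$. Since $|U_s|\ge1$, Itô's formula applies to $V_s:=e^{-p^2\Lambda_s}|U_s|^p$. It shows that the drift of $V$ is at most

$$
\Big(p\lambda_s^{1/2}+\tfrac12p^2\lambda_s-p^2\lambda_s\Big)V_s,
$$

which is nonpositive because $p\lambda_s^{1/2}\ge2$. Thus $0\le V_s\le V_t+M_s$ for a continuous local martingale $M$ with $M_t=0$. The right-hand side is a nonnegative local martingale, so $\mathbf E[V_s]\le V_t=(1+2|x|^2)^{p/2}$. Taking $p$th roots,

$$
h^{-1/2}\|Y_s-X_s\|_p\le\|U_s\|_p\le(1+2|x|^2)^{1/2}e^{4pK^2(s-t+1)}. \tag{A.1}
$$

Finally, $(Z,G)$ is a coupling of the two return distributions. Since $\gamma\le1$, Minkowski's inequality and (A.1) yield

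$$
W_p\big(\zeta^\pi_h(t,x,a),\eta^\pi(t,x)\big)\le\|Z-G\|_p
\le L_r\int_t^T\|Y_s-X_s\|_p\,\mathrm ds+L_f\|Y_T-X_T\|_p\le Ch^{1/2}.
$$

The bound on the action gap follows from the triangle inequality through $\eta^\pi(t,x)$. ∎

Since $X$ and $Y$ are blocks of $U$, (A.1) also shows that the returns in Theorem 3.2 have finite $p$th moments.

### A.2 The Companion Results

Here we prove the remaining statements. We use two standard identities for laws on $\mathbb R$ (see [13, Section 2.2]):

$$
W_1(\mu,\nu)=\int_{\mathbb R}|F_\mu(z)-F_\nu(z)|\,\mathrm dz,
\qquad
W_p(\mu,\nu)=\|F_\mu^{-1}(\tau)-F^{-1}_\nu(\tau)\|_p, \tag{A.2}
$$

where $\tau$ is uniform on $(0,1)$.

**Proof of Proposition 3.4.** Let $\mathsf X=\mathbb R^2$, $\mathsf A=\{-1,1\}$, $T<\infty$, $\gamma=1$, and $r\equiv0$. Set $b=(0,a)$ and $\sigma=\operatorname{diag}(1,0)$, and let $\pi$ be uniform. Then $b^\pi=0$ and $\sigma^\pi=\sigma$, so Assumption 2.1 holds. For integers $k\ge1$, let $I_k:=(2^{-(k+1)/2},2^{-k/2}]$. Writing $\{\cdot\}$ for the fractional part, define

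$$
f(u,y):=\sum_{k\ge1}\mathbf 1_{I_k}(u)\,\big(k+\{2^ky\}\big).
$$

Fix $t<T$ and $u\in\mathbb R$. Let $\xi:=u+B^1_T-B^1_t$, and let $\mu_y$ be the law of $f(\xi,y)$. At the state $x=(u,y)$, we have $\eta^\pi(t,x)=\mu_y$ and $\zeta^\pi_h(t,x,a)=\mu_{y+ah}$.

The density of $\xi$ is bounded above and away from zero on $[0,1]$. So $w_k:=\mathbf P(\xi\in I_k)$ satisfies $4c\,2^{-k/2}\le w_k\le c'2^{-k/2}$ for some $c,c'>0$ that do not depend on $k$. In particular, $\mu_y$ has moments of all orders. It has one atom of mass $w_k$ in each interval $[k,k+1)$ with $k\ge1$, and the rest of its mass is at $0$. These masses do not depend on $y$, so (A.2) gives

$$
W_p(\mu_y,\mu_{y'})\ge W_1(\mu_y,\mu_{y'})=\sum_{k\ge1}w_k\,\big|\{2^ky\}-\{2^ky'\}\big|.
$$

If $d:=|y-y'|\in(0,1/4]$, choose $k\ge1$ with $1/4<2^kd\le1/2$. The two fractional parts differ by $\pm2^kd$ modulo $1$, hence by at least $1/4$. The $k$th term is therefore at least $c\,2^{-k/2}\ge cd^{1/2}$. For $h\le\min\{1/8,T-t\}$, the choices $d=h$ and $d=2h$ give the two claims. ∎

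**Proof of Corollary 3.5.** The derivation of (A.1) uses neither the rewards nor the finiteness of $T$. Hence, for each finite $s$, we have $Y_s\to X_s$ in probability as $h\downarrow0$. By continuity and boundedness, $\|r(s,Y_s)-r(s,X_s)\|_p\to0$, and likewise for $f$ when $T<\infty$. Minkowski's inequality and dominated convergence then give

$$
\|Z-G\|_p\le\int_t^T\gamma^{s-t}\|r(s,Y_s)-r(s,X_s)\|_p\,\mathrm ds+\gamma^{T-t}\|f(Y_T)-f(X_T)\|_p\longrightarrow0,
$$

where the last term is absent if $T=\infty$. The claim about the action gap follows from the triangle inequality. ∎

**Proof of Corollary 4.1.** Use the same $\tau$ in (4.1) for two actions $a_1$ and $a_2$. The terms involving $\eta^\pi$ cancel in the difference, so by (A.2),

$$
W_p\big(\psi^\pi_{h;q}(t,x,a_1),\psi^\pi_{h;q}(t,x,a_2)\big)\le h^{-q}\,W_p\big(\zeta^\pi_h(t,x,a_1),\zeta^\pi_h(t,x,a_2)\big).
$$

Theorem 3.2 now gives the upper bound. In Example 3.3, the two rescaled superiority distributions are $\delta_0$ and the law of $h^{1/2-q}N$, whose $W_p$ distance is $\|N\|_p\,h^{1/2-q}$. ∎
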